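# Extremal Covariance Matrices of Minimal Rank and Quotients of Distance Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The problem of maximizing a weighted sum of the traces of the off-diagonal blocks of a nonnegative definite matrix, with prescribed positive definite $n\times n$ diagonal blocks, is considered. For two blocks the maximizer is known to have rank $n$. It is shown that an irreducible weight matrix retains this property, for every $n$ and all diagonal blocks, iff it is a limit of matrices with entries $c_ic_j|q_i-q_j|^2/|p_i-p_j|^2$, where $p_i,q_i$ are points of Euclidean spaces. In particular, the weights $|p_i-p_j|^s$ have the property for all finite sets of distinct points iff $-2\le s\le 2$. For the associated transport problem with compactly supported, absolutely continuous marginals, the corresponding range is $-1\le s\le 2$.

## 1. INTRODUCTION

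Let $V=\{1,\dots,k\}$, and let $W=[w_{ij}]$ be a real symmetric $k\times k$ matrix with zero diagonal. We suppose that $W$ is irreducible, i.e., that the graph of its nonzero entries is connected. Given $n\times n$ matrices $S_1,\dots,S_k>0$, we consider the following problem in a symmetric block matrix $\Sigma=[\Sigma_{ij}]$:

$$
\text{(P)}\qquad \text{maximize}\quad \sum_{i,j}w_{ij}\operatorname{tr}\Sigma_{ij}\qquad\text{subject to}\quad \Sigma\ge 0,\quad \Sigma_{ii}=S_i,\quad i\in V.
$$

(The inequalities denote positive and nonnegative definiteness.) Its solutions are the joint covariance matrices of centered random vectors $x_i$, with covariance matrices $S_i$, that minimize the expectation of $\sum_{i<j}w_{ij}|x_i-x_j|^2$. Every feasible $\Sigma$ has rank at least $n$, with equality iff all the $x_i$ are linear functions of $x_1$.

For $k=2$ this is the problem of Dowson and Landau [5] and Olkin and Pukelsheim [9], whose solution is unique and has rank $n$. Shapiro [14] derived that solution from optimality conditions valid for every linear objective, and proved uniqueness for almost every objective. We ask which objectives in Problem (P) behave as in the case $k=2$ for all data. Call $W$ *deterministic* if Problem (P) has a solution of rank $n$ for every $n$ and all $S_i>0$. Which matrices are deterministic?

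Particular cases are known. Equal weights were studied by Knott and Smith [8]. The weights $w_{ij}=c_ic_j$, $c_i>0$, are deterministic by the theorem of Gangbo and Święch [6] (see also [1], and [3] for the semidefinite formulation). Pass and Vargas-Jiménez obtained positive results for the adjacency matrices of several families of graphs [12], and negative results for cycles of length at least five [11]. We have not found a description of all deterministic weights in the literature.

Let $\mathscr Q$ be the class of matrices with zero diagonal and

$$
w_{ij}=c_ic_j\,\frac{|q_i-q_j|^2}{|p_i-p_j|^2},\qquad i\ne j, \tag{1.1}
$$

where the $c_i$ are real, the $p_i$ and $q_i$ lie in Euclidean spaces of any dimension, and the $p_i$ are distinct. We shall prove that an irreducible $W$ is deterministic iff it belongs to the closure $\overline{\mathscr Q}$. The weights of [6] correspond to $q_i=p_i$. The method is closest to that of Pass [10], who bounds the dimension of an optimal coupling by signatures of certain quadratic forms. For our objective his forms are obtained by multiplying $W$ entrywise by nonnegative combinations of cut semimetrics. We use the larger cone of squared Euclidean distances, which turns out to give a necessary and sufficient condition.

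In Section 2 we identify the obstruction to rank $n$. In Section 3 we dualize it and obtain the characterization. Section 4 contains applications, among them the fact that a matrix of positive weights is deterministic iff its entrywise reciprocal is. In Section 5 we show that the answer changes when the marginal distributions are not normal.

From now on $k\ge3$. We write $1_F$ for the indicator vector of a set $F$. For $x\neq0$ we put $x^\circ=x/|x|^2$, so that

$$
|x^\circ-y^\circ|=\frac{|x-y|}{|x|\,|y|}. \tag{1.2}
$$

Two theorems of Schoenberg [13] (see also [4]) will be used.

(S1) A symmetric matrix $[\Delta_{ij}]$ with zero diagonal has the form $[\,|p_i-p_j|^2]$ iff $\sum\Delta_{ij}v_iv_j\le0$ whenever $\sum v_j=0$.

(S2) If the points $p_i$ are distinct and $0\le t\le1$, then the numbers $|p_i-p_j|^t$, $i\ne j$, are again distances between points of a Euclidean space.

## 2. OPTIMALITY CONDITIONS AND NODAL SYSTEMS

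The feasible region of Problem (P) is compact and contains a positive definite matrix. By [14, Theorem 2.2], a feasible $\Sigma$ is a solution iff there is a block matrix $B$ such that

$$
B\ge0,\qquad B_{ij}=-w_{ij}I\quad(i\ne j),\qquad B\Sigma=0. \tag{2.1}
$$

We therefore study the null vectors of such matrices.

Let $r\in V$ and $C\subseteq V\setminus\{r\}$ be such that $w_{rj}\ne0$ for some $j\in C$. A family $u=(u_j)_{j\in C}$ of vectors in a Euclidean space is called *balanced* if

$$
\sum_{j\in C}w_{rj}u_j=0. \tag{2.2}
$$

For $t\in\mathbb R^C$ we define

$$
E_u(t)=\sum_{i<j}w_{ij}\,u_i^Tu_j\,(t_i-t_j)^2,
$$

the sum being over $C$. A balanced family of nonzero vectors is a *nodal system* for $(r,C)$ if $E_u(t)>0$ for every nonconstant $t$. By (2.2), a nodal system has $|C|\ge2$ and spans a space of dimension at most $k-2$. When $|C|\ge2$, the inequality $E_u(1_{\{j\}})>0$ already implies $u_j\ne0$.

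The form $E_u$ arises from the usual ground state substitution. Let $M$ be a symmetric block matrix indexed by $C$, with off-diagonal blocks $-w_{ij}I$, and suppose that $Mu=0$, where $u$ is regarded as one column. Write $tu=(t_ju_j)$. Since $M_{ii}u_i=\sum_jw_{ij}u_j$, we have

$$
(tu)^TM(tu)=E_u(t). \tag{2.3}
$$

**THEOREM 2.1.** *Let $W$ be irreducible.*

(i) *If $W$ has no nodal system, then for every $n$ and all $S_i>0$ Problem* (P) *has a unique solution, and this solution has rank $n$.*

(ii) *If $W$ has a nodal system, then for every $n\ge k-2$ there exist $S_i>0$ such that all solutions of Problem* (P) *have rank greater than $n$.*

*Proof.* (i) Let $\Sigma$ be a solution and let $B$ satisfy (2.1). Suppose that a nonzero null vector of $B$ has a zero block. Among such vectors choose $u$ with minimal support $C=\{j:u_j\ne0\}$. By (2.3), $E_u\ge0$. If $E_u(t)=0$ for a nonconstant $t$, then $tu$, extended by zeros, is a null vector of $B$. For $j\in C$ the null vector $tu-t_ju$ is then nonzero and has smaller support, which is impossible. By irreducibility there is $r\notin C$ with $w_{rj}\ne0$ for some $j\in C$, and the $r$th block of the equation $Bu=0$ is (2.2). Thus $u$ is a nodal system, contrary to the hypothesis.

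It follows that a null vector of $B$ is determined by its first block. Hence the nullity of $B$ is at most $n$, and $\Sigma$ has rank $n$.

If $\Sigma'$ is another solution, then $\Sigma$, $\Sigma'$ and $(\Sigma+\Sigma')/2$ all have rank $n$, so they have the same column space. There is exactly one $kn\times n$ matrix $K$ with this column space and first block $I$, and $\Sigma=KS_1K^T=\Sigma'$.

(ii) Let $u$ be a nodal system for $(r,C)$, with $u_j\in\mathbb R^n$. Since $u_i\ne0$, we can choose symmetric diagonal blocks so as to obtain a matrix $M_0$, indexed by $C$, with off-diagonal blocks $-w_{ij}I$ and $M_0u=0$. Let $\Pi$ be the block-diagonal matrix of the orthogonal projectors onto the spaces $u_j^\perp$. Its null vectors are the vectors $tu$. By (2.3), $M_0$ is positive definite on $u^\perp\cap\ker\Pi$. By compactness of the unit sphere, $M=M_0+\lambda\Pi$ is positive definite on $u^\perp$ for large $\lambda$. Thus $M\ge0$ and its null space is spanned by $u$.

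Let $R$ be the block column with blocks $w_{rj}I$, $j\in C$. By (2.2), $R^Tu=0$. Hence there is a block column $T=(T_j)$ with $MT=R$ and $T^Tu=0$. On the index set $\{r\}\cup C$ define

$$
B=\begin{bmatrix}-T^T\\ I\end{bmatrix}M\begin{bmatrix}-T& I\end{bmatrix},\qquad
K=\begin{bmatrix}I&0\\ T&u\end{bmatrix},\qquad \Sigma=KK^T.
$$

Then $B\ge0$, the off-diagonal blocks of $B$ are $-w_{ij}I$, and the $n+1$ columns of $K$ are a basis of its null space. Extend $\Sigma$ by zeros, and consider Problem (P) with the possibly singular data $S_i=\Sigma_{ii}$. Every feasible $\Sigma'$ is supported on $\{r\}\cup C$, and its objective value is a constant minus $\operatorname{tr}B\Sigma'$. Consequently $\Sigma$ is a solution, and every solution has the form $KZK^T$ with $Z\ge0$.

Suppose that such a solution has rank at most $n$. The leading $n\times n$ block of $Z$ is $S_r=I$, so $Z=[I\;\;a]^T[I\;\;a]$ for some $a\in\mathbb R^n$. The constraints for $j\in C$ become

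$$
(T_j+u_ja^T)(T_j+u_ja^T)^T=T_jT_j^T+u_ju_j^T.
$$

Equivalently, $h_ju_j^T+u_jh_j^T=0$, where $h_j=T_ja+\frac12(|a|^2-1)u_j$. Since $u_j\ne0$, we get $h_j=0$, that is, $Ta=\frac12(1-|a|^2)u$. But $Ta$ is orthogonal to $u$, so $|a|=1$ and $Ta=0$. Then $Ra=MTa=0$, which is impossible because some $w_{rj}\ne0$.

Finally, replace each $S_i$ by $S_i+\varepsilon I$. The optimal value does not decrease, because $\Sigma+\varepsilon I$ is feasible. If there were solutions of rank $n$ for a sequence $\varepsilon\downarrow0$, a limit point would be a solution of rank at most $n$ for the data $S_i$. Therefore all sufficiently small $\varepsilon>0$ give the required data. ■

**REMARK 2.1.** Thus $W$ is deterministic iff it has no nodal system. In that case the solution is always unique. Moreover, it is enough to verify the definition for a single $n\ge k-2$. Some lower bound on $n$ is needed: for $n=1$ and nonnegative weights, the Perron–Frobenius theorem applied to (2.1) always gives rank one. We do not determine the corresponding class of weights for a fixed $n$ with $2\le n<k-2$.

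## 3. DUALITY AND THE CHARACTERIZATION

The absence of nodal systems has the following dual consequence.

**LEMMA 3.1.** *Let $r\in V$ and $C=V\setminus\{r\}$. If there is no nodal system for $(r,C)$, then there exist points $p_j$, $j\in C$, not all equal, such that*

$$
\sum_{i<j}w_{ij}\,|p_i-p_j|^2\,u_iu_j\le0 \tag{3.1}
$$

*for every balanced family of real numbers $u_j$.*

*Proof.* The forms $E_u$, with $u$ balanced and of any dimension, constitute a convex cone of quadratic forms on $\mathbb R^C$ modulo the constants. Indeed, the orthogonal direct sum of two families gives the sum of their forms. By hypothesis this cone does not meet the open cone of positive definite forms. Hence there is a nonzero linear functional $\ell$ which is nonpositive on the first cone and nonnegative on the second. Such a functional has the form $\ell(E)=\sum_{a=1}^mE(t^a)$ with $m\geq1$ and nonconstant vectors $t^a$. Take $p_j=(t_j^1,\dots,t_j^m)$. ■

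A *split* of $W$ is a partition $V=F\cup G$, with $|F|,|G|\ge2$, such that $w_{ij}=a_ib_j$ for all $i\in F$, $j\in G$ and some numbers $a_i,b_j$. This is the weighted form of the notion of Cunningham [2].

**THEOREM 3.1.** *An irreducible matrix $W$ is deterministic iff $W\in\overline{\mathscr Q}$. If in addition $W$ has no split, then it is deterministic iff $W\in\mathscr Q$.*

*Proof.* We first show that a matrix (1.1) has no nodal system. Suppose that $u$ is one, for $(r,C)$. Translate the points so that $p_r=0$ and $q_r=0$, and put $v_j=c_ju_j/|p_j|^2$. Since $c_r\ne0$, equation (2.2) says that $\sum_j|q_j|^2v_j=0$. Expanding the squares gives

$$
\sum_{i<j}|q_i-q_j|^2\,v_i^Tv_j=-\Big\|\sum_jq_jv_j^T\Big\|^2\le0, \tag{3.2}
$$

where the norm is the Frobenius norm. By (1.2), the left side equals

$$
\sum_{i<j}w_{ij}\,u_i^Tu_j\,|p_i^\circ-p_j^\circ|^2.
$$

This is the sum of the values of $E_u$ at the coordinate vectors of the family $(p_j^\circ)_{j\in C}$. These points are distinct, so the sum is positive, a contradiction.

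The existence of a nodal system is an open condition on $W$. Indeed, after a small change of $W$ one can restore (2.2) by a small change of a single $u_j$ with $w_{rj}\neq0$, and the positivity of $E_u$ persists. Therefore no matrix in $\overline{\mathscr Q}$ has a nodal system, and sufficiency follows from Theorem 2.1.

Conversely, let $W$ be deterministic, and suppose first that it has no split. Fix $r$, let $C=V\setminus\{r\}$, and take points $p_j$ from Lemma 3.1. Define a symmetric matrix $\Lambda$ with zero diagonal by

$$
\Lambda_{ij}=w_{ij}|p_i-p_j|^2,\qquad \Lambda_{rj}=w_{rj}\qquad(i,j\in C).
$$

By (3.1), its quadratic form is nonpositive on the hyperplane $\{x\in\mathbb R^k:\sum_jw_{rj}x_j=0\}$. Hence $\Lambda$ has at most one positive eigenvalue, and

$$
\Lambda_{ij}=\gamma_i\gamma_j-z_i^Tz_j\qquad(i,j\in V)
$$

for some numbers $\gamma_i$ and vectors $z_i\in\mathbb R^k$. The diagonal is zero, so $z_i=\gamma_iq_i$ with $|q_i|=1$. With $c_i=\gamma_i/\sqrt2$ we obtain

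$$
\Lambda_{ij}=c_ic_j|q_i-q_j|^2. \tag{3.3}
$$

We claim that the $p_j$ are distinct. Suppose that a set $F=\{i\in C:p_i=p\}$ has at least two elements. Since $F\ne C$, the set $V\setminus F$ also has at least two elements. The matrix $\Lambda$ vanishes on $F\times F$, so by (3.3) all $q_i$ with $i\in F$ and $c_i\ne0$ equal one point $q$. For $i\in F$ it follows that

$$
w_{ij}=c_i\,\frac{c_j|q-q_j|^2}{|p-p_j|^2}\quad(j\in C\setminus F),\qquad w_{ir}=c_i\,c_r|q-q_r|^2.
$$

This is a split, and the claim is proved.

Translate the $p_j$ so that none is zero. Put $\tilde p_j=p_j^\circ$ and $\tilde c_j=c_j/|p_j|^2$ for $j\in C$, and put $\tilde p_r=0$, $\tilde c_r=c_r$. The points $\tilde p_i$ are distinct, and (1.2) and (3.3) give

$$
w_{ij}\,|\tilde p_i-\tilde p_j|^2=\tilde c_i\tilde c_j\,|q_i-q_j|^2\qquad(i,j\in V).
$$

Thus $W\in\mathscr Q$.

The general case follows by induction on $k$, there being no splits for $k=3$. Let $W$ have a split $(F,G)$. Introduce a new index $*$. Let $W'$ be the restriction of $W$ to $F$ bordered by $w'_{i*}=a_i$, and let $W''$ be the restriction to $G$ bordered by $w''_{*j}=b_j$. Since $W$ is irreducible, $a\ne0$ and $b\ne0$. Hence $W'$ and $W''$ are principal submatrices of $W$, up to a nonzero rescaling of the row and column $*$. These submatrices have orders between $3$ and $k-1$, and they have no nodal systems, since $W$ has none. They are irreducible, because a path leaves $F$ only at an index with $a_i\neq0$, and leaves $G$ only at an index with $b_j\ne0$. The class $\mathscr Q$ is invariant under rescaling, so $W',W''\in\overline{\mathscr Q}$ by induction. The next lemma completes the proof. ■

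**LEMMA 3.2.** *Let $W',W''\in\overline{\mathscr Q}$ be indexed by $F\cup\{*\}$ and $G\cup\{*\}$, where $F\cap G=\varnothing$. Let the symmetric matrix $W$ agree with $W'$ on $F$ and with $W''$ on $G$, and let $w_{ij}=w'_{i*}w''_{*j}$ for $i\in F$, $j\in G$. Then $W\in\overline{\mathscr Q}$.*

*Proof.* By continuity we may assume that each of $W',W''$ has a representation (1.1) with distinct points $q_i$ and nonzero coefficients $c_i$. Mark the two representations by one and two primes, and translate the points with index $*$ to the origin. Put $a_i=w'_{i*}=c'_*c'_i|q'_i|^2/|p'_i|^2$. By (1.2),

$$
w'_{ij}=\frac{a_ia_j}{(c'_*)^2}\,\frac{|(q'_i)^\circ-(q'_j)^\circ|^2}{|(p'_i)^\circ-(p'_j)^\circ|^2}\qquad(i,j\in F,\ i\ne j).
$$

Place all points in a common Euclidean space. For $j\in G$ keep $p''_j,q''_j,c''_j$, and for $i\in F$ take

$$
p_i=\varepsilon\,(p'_i)^\circ,\qquad q_i=\frac{\varepsilon\,(q'_i)^\circ}{c'_*c''_*},\qquad c_i=c''_*a_i.
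$$

For small $\varepsilon>0$ these data define a matrix in $\mathscr Q$ which agrees with $W$ on $F$ and on $G$. As $\varepsilon\to0$, its entry for $i\in F$, $j\in G$ tends to $a_ic''_*c''_j|q''_j|^2/|p''_j|^2=w'_{i*}w''_{*j}$. ■

**REMARK 3.1.** The proof gives a test. A matrix with a split is deterministic iff both factors $W'$ and $W''$ are. A matrix without a split is deterministic iff, for one arbitrarily chosen $r$, condition (3.1) holds for some points $p_j$ not all equal. This is a single semidefinite feasibility problem in the Gram matrix of the $p_j$, normalized by $\sum p_j=0$ and $\sum|p_j|^2=1$.

**REMARK 3.2.** In an irreducible matrix (1.1), $w_{ij}=0$ iff $q_i=q_j$. Hence the graph of a deterministic matrix without a split is complete multipartite. In particular, no choice of nonzero weights on a cycle of length at least five is deterministic (cf. [11]).

## 4. APPLICATIONS

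The two families of points enter (1.1) in the same way. This gives a symmetry which is not visible in Problem (P).

**THEOREM 4.1.** *Let $W$ be deterministic, with $w_{ij}>0$ for all $i\ne j$. Then for $-1\le t\le1$ the matrix with zero diagonal and off-diagonal entries $w_{ij}^t$ is deterministic. In particular, positive weights $w_{ij}$ are deterministic iff the weights $1/w_{ij}$ are.*

*Proof.* By Theorem 3.1 it suffices to treat $W\in\mathscr Q$ and pass to the limit. Since the weights are positive, the $q_i$ are distinct and we may take all $c_i>0$. For $0\le t\le1$ apply (S2) to both families of points. For $t<0$ also interchange the two families. ■

As an example, consider random vectors attached to distinct sites $p_1,\dots,p_k$ of a Euclidean space, with weights

$$
w_{ij}=|p_i-p_j|^s,\qquad i\ne j. \tag{4.1}
$$

**THEOREM 4.2.** *If $|s|\le2$, then the weights* (4.1) *are deterministic for every choice of distinct sites. If $|s|>2$ and $k$ is sufficiently large, then they are not deterministic for the sites*

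$$
p_1=0,\qquad p_j=1/j\quad(j=2,\dots,k) \tag{4.2}
$$

*on the real line.*

*Proof.* The matrix $[\,|p_i-p_j|^2]$ belongs to $\mathscr Q$: use the vertices of a regular simplex in the denominator. The first assertion follows from Theorem 4.1.

Now take the sites (4.2), with $r=1$ and $C=\{2,\dots,k\}$. Put $v_j=j^{-s}u_j$. Then $u$ is balanced iff $\sum v_j=0$, and $w_{ij}u_iu_j=|i-j|^sv_iv_j$ for distinct $i,j\in C$. Suppose that a symmetric matrix $\Delta$ on $C$, with zero diagonal and nonnegative entries, satisfies

$$
\sum_{i<j}w_{ij}\Delta_{ij}u_iu_j\le0\quad\text{for all balanced families of real numbers.} \tag{4.3}
$$

By (S1), the function

$$
\rho(i,j)=|i-j|^{s/2}\Delta_{ij}^{1/2}\quad(i\neq j),\qquad\rho(i,i)=0, \tag{4.4}
$$

is then a semimetric on $C$.

If there is no nodal system for $(1,C)$, Lemma 3.1 supplies a nonzero $\Delta$ satisfying (4.3) for which $d(i,j)=\Delta_{ij}^{1/2}$ is also a semimetric. Put $m=\max_id(i,i+1)=\max_i\rho(i,i+1)$. Both $d(i,j)$ and $\rho(i,j)$ are at most $m|i-j|$. Therefore

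$$
d(i,j)\le m|i-j|^{1-s/2},\qquad \rho(i,j)\le m|i-j|^{1+s/2}.
$$

Apply the following lemma to $d$ if $s>2$ and to $\rho$ if $s<-2$. For large $k$ it gives $\Delta=0$, a contradiction. Hence there is a nodal system for $(1,C)$. ■

**LEMMA 4.1.** *Let $f$ be a semimetric on $\{2,\dots,k\}$, let $m=\max_if(i,i+1)$, and suppose that $f(i,j)\le m|i-j|^{-\gamma}$ for $i\ne j$, where $\gamma>0$. If $((k-3)/2)^\gamma>2$, then $f=0$.*

*Proof.* Let $f(i,i+1)=m$. One of the endpoints $j=2$, $j=k$ differs from both $i$ and $i+1$ by at least $(k-3)/2$. Thus

$$
m\le f(i,j)+f(i+1,j)\le2m\,((k-3)/2)^{-\gamma},
$$

and so $m=0$. ■

## 5. NONNORMAL MARGINALS

Let $\mu_1,\dots,\mu_k$ be probability measures on $\mathbb R^n$ with finite second moments, and put $c(x)=\sum_{i<j}w_{ij}|x_i-x_j|^2$. The associated transport problem is

$$
\text{(T)}\qquad\text{minimize}\quad\int c\,d\pi\qquad\text{subject to}\quad\pi\text{ having marginals }\mu_1,\dots,\mu_k.
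$$

A solution is *of Monge form* if it is concentrated on the graph of a function of $x_1$. For nondegenerate normal marginals, a coupling solves Problem (T) iff its covariance matrix solves Problem (P). If $W$ is deterministic, the solution is then unique and of Monge form.

Since the cost is quadratic, one might expect normal marginals of all dimensions to exhibit every failure of the Monge form. Comparison of the next result with Theorem 4.2 shows that this is false for $-2\le s<-1$.

**THEOREM 5.1.** *Let the weights be given by* (4.1).

(i) *If $-1\le s\le2$, then for all distinct sites, every $n$, and all compactly supported marginals with $\mu_1$ absolutely continuous, Problem* (T) *has a unique solution, and it is of Monge form.*

(ii) *If $s<-1$ or $s>2$, then for the sites* (4.2)*, with $k$ sufficiently large and $n\ge k-2$, there are marginals with smooth, compactly supported densities for which Problem* (T) *has no solution of Monge form.*

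*Proof.* Throughout, $r=1$ and $C=\{2,\dots,k\}$.

(i) Fix $x_1$. A set $\Gamma$ of points with first coordinate $x_1$ is a *splitting set* if there are functions $\varphi_j$ such that $\sum_{j\in C}\varphi_j(x_j)\le c(x)$ for all $x_2,\dots,x_k$, with equality on $\Gamma$. Kim and Pass [7] proved that, for a smooth cost and marginals as in (i), the conclusion holds if $\nabla_{x_1}c$ is injective on every splitting set.

Let $x$ and $x+u$ be points of a splitting set at which these gradients agree. Then $u_1=0$ and $(u_j)_{j\in C}$ is balanced. Exchanging the coordinates of the two points on a set $F\subseteq C$ leaves the total of the $\varphi_j$ unchanged. Therefore

$$
2E_u(1_F)=c(x+1_Fu)+c(x+1_{C\setminus F}u)-c(x)-c(x+u)\ge0. \tag{5.1}
$$

We must show that $u=0$.

Let $0\le s\le2$. By (S2), $w_{ij}=|q_i-q_j|^2$ for some points with $q_1=0$. The computation (3.2) gives $\sum_{i<j}w_{ij}u_i^Tu_j\le0$. The average of $E_u(1_F)$ over all $F\subseteq C$ is half of this sum, so by (5.1) every $E_u(1_F)$ is zero. Taking $F=\{i\},\{j\},\{i,j\}$ shows that the $u_j$ are mutually orthogonal. Now (2.2) implies $u=0$.

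Let $-1\le s<0$. Put $\alpha=-s$, translate the sites so that $p_1=0$, and let $v_j=u_j/|p_j|^\alpha$. Then $\sum v_j=0$. By (S2), $|p_i^\circ-p_j^\circ|^\alpha$ is a Euclidean metric on $C$. Every finite Euclidean metric is a nonnegative combination of the cut semimetrics $|1_F(i)-1_F(j)|$ (see [4]). Hence (5.1) and (1.2) yield

$$
0\le\sum_{i<j}w_{ij}\,u_i^Tu_j\,|p_i^\circ-p_j^\circ|^\alpha=\sum_{i<j}v_i^Tv_j=-\frac12\sum_j|v_j|^2,
$$

and again $u=0$.

(ii) We first find a balanced family $u$ such that

$$
E_u(1_F)>0\qquad\text{for all nonempty proper subsets }F\text{ of }C. \tag{5.2}
$$

For $s>2$ we take the nodal system from the proof of Theorem 4.2. Let $s<-1$, and suppose that no such family exists. The convex cone of vectors $(E_u(1_F))_F$, with $u$ balanced, then misses the open positive orthant. By separation there are numbers $\lambda_F\ge0$, not all zero, such that $\sum_F\lambda_FE_u(1_F)\le0$ for all balanced $u$. Thus the nonzero semimetric

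$$
\Delta_{ij}=\sum_F\lambda_F\,|1_F(i)-1_F(j)|
$$

satisfies (4.3). Define $\rho$ by (4.4), and let $m=\max_i\rho(i,i+1)$. Then $\Delta_{ij}\le m^2|i-j|$, whence $\rho(i,j)\le m|i-j|^{(1+s)/2}$. For large $k$, Lemma 4.1 gives $\Delta=0$, a contradiction.

The vectors $u_j$ in (5.2) are nonzero, and by (2.2) they can be placed in $\mathbb R^n$. Put $u_1=0$. Let $z$ be a random vector with a smooth density supported in the ball $|z|\le\delta$, where $2\delta<\min_{j\in C}|u_j|$. Let $\xi$ be independent of $z$ and uniform on $\{0,1\}$. We take for $\mu_i$ the distribution of $z+\xi u_i$.

A point $x$ in the product of the supports can be written as $x_i=z_i+\xi_iu_i$, with $|z_i|\le\delta$ and $\xi_i\in\{0,1\}$. For $i\in C$ the pair $(z_i,\xi_i)$ is determined by $x_i$, and we set $\xi_1=\xi_2$. Let $d_i=\sum_jw_{ij}$ and $y_i=\sum_jw_{ij}u_j$, so that $y_1=0$. Then

$$
\varphi_i(x_i)=d_i\big(|x_i|^2-|z_i|^2\big)-\xi_i\,y_i^T(2z_i+u_i)
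$$

depends on $x_i$ alone, and direct expansion gives

$$
c(x)-\sum_i\varphi_i(x_i)=\sum_{i<j}w_{ij}|z_i-z_j|^2+2\sum_{i,j}w_{ij}(\xi_i-\xi_j)z_i^Tu_j+E_u(\xi_2,\dots,\xi_k), \tag{5.3}
$$

with the displayed sums taken over $V$.

If the $\xi_i$ are all equal, the last two terms vanish. Otherwise, by (5.2), their sum is positive once $\delta$ is small enough. For such $\delta$ the right side of (5.3) is nonnegative, and it vanishes iff all the $z_i$ coincide and all the $\xi_i$ coincide.

The integral of $\sum\varphi_i$ is the same for all couplings, and (5.3) vanishes for the coupling $(z+\xi u_i)_{i\in V}$. Hence every solution is concentrated on points with a common pair $(z_i,\xi_i)$, and the distribution of this pair is fixed by $\mu_2$. The distribution of $(z+\xi u_i)_{i\in V}$ is therefore the only solution. It is not of Monge form, since $\xi$ is independent of $x_1=z$. ■
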